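\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand\eps{\varepsilon}
\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\newcommand\1{\mathbf{1}}
\newcommand\cF{\mathcal{F}}
\newcommand\cG{\mathcal{G}}
\newcommand\cU{\mathcal{U}}
\newcommand\ls{\widehat\Phi_n}

\title{Exact sample complexity of nonparametric regression under past-to-present $\beta$-dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barrera and Gobet bounded the error of least squares over a VC family for bounded, possibly nonstationary samples. Their only assumption on dependence is that the $\beta$-coefficient between the past and \emph{one} observation $m$ steps later is at most $b_m$. For every nonincreasing $b_m\to0$ with $b_0=1$, and every VC dimension $V\ge2$, we show that the worst-case sample size needed for squared error $\eps$ with confidence $1-\delta$ in the well-specified case is
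\[
\frac1\eps\sum_{m\ge0:\ b_m>\eps\delta}\Big(V\log\frac1\eps+\log\frac{b_m}{\eps\delta}\Big)
\qquad(\eps\le1/4,\ \delta\le1/8),
\]
up to universal factors on the error. Least squares attains this and no estimator does better.

For $b_m\asymp m^{-\gamma}$ and large $n/V$, the minimax mean error has order $(V\log(n/V)/n)^{\gamma/(\gamma+1)}$. Stationarity reduces the worst-case mean error of least squares by a factor of exact order $(\log\log(n/V))^{\gamma/(\gamma+1)}$. For $\gamma>1$ and fixed $V$, the exponent $(\gamma-1)/(\gamma+1)$ of Barrera and Gobet is the optimal one at confidence $1-1/n$, even for stationary samples, although it can be beaten for stationary samples that are $\beta$-mixing in the classical sense.
\end{abstract}

\tableofcontents

\section{Introduction and background}

This paper examines the optimality of the results of Barrera and Gobet \cite{BG21}, who studied least-squares regression with training samples that need be neither independent nor stationary.

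\subsection{The problem}

Let $Z_k=(X_k,Y_k)$, $k=1,\dots,n$, be random elements of $S\times[-1,1]$, with $S$ Polish, and let $\Phi_k:S\to[-1,1]$ satisfy $\Phi_k(X_k)=\E[Y_k|X_k]$. The error of a function $f$ is
\[
R(f):=\frac1n\sum_{k=1}^n\int(f-\Phi_k)^2\,d\P_{X_k}.
\]
Throughout, $\cF$ is a pointwise measurable family of functions $S\to[-1,1]$ whose subgraphs have VC dimension at most $V\ge1$. The least-squares estimator $\ls$ is any minimizer over $\cF$ of $\sum_k(Y_k-f(X_k))^2$, assumed to exist. The sample is \emph{well specified} if one can take $\Phi_1=\dots=\Phi_n\in\cF$.

Dependence is measured, as in \cite[Definition 2.5]{BG21}, by the \emph{past-to-present} coefficient
\begin{equation}\label{beta}
\beta_Z(m):=\max_{l}\beta\big((Z_1,\dots,Z_{l-m}),Z_l\big).
\end{equation}
The \emph{classical} coefficient has $(Z_l,\dots,Z_n)$ in place of $Z_l$. A \emph{profile} is a nonincreasing sequence $b=(b_m)_{m\ge0}$ with $b_0=1$ and $b_m\to0$. We call the sample \emph{$b$-dependent} if $\beta_Z(m)\le b_m$ for all $m\ge1$.

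The statistical error in \cite[Theorem 3.10]{BG21} has order $mV\log n/n+nb_m$, for a lag $m$ of one's choice. It can tend to zero only if $nb_n\to0$. It yields the mean rates
\begin{equation}\label{old}
\frac{V(\log n)^{1+1/\gamma}}n\quad(b_m=e^{-m^\gamma}),\qquad
\frac{V\log n}{n^{(\gamma-1)/(\gamma+1)}}\quad(b_m=m^{-\gamma},\ \gamma>1),
\end{equation}
see \cite[Propositions 3.16 and 3.17]{BG21}. We ask for the smallest error that any estimator can guarantee for $b$-dependent samples, in mean or with a prescribed confidence.

\subsection{Motivation}

The framework of \cite{BG21} was designed for samples produced by Markov chain Monte Carlo in risk management. It departs from the usual one in two ways: the marginals may change with time, and \eqref{beta} involves a single future observation. Neither departure makes the coupling argument harder, which suggests that both are free.

Upper bounds cannot tell whether this is so, nor whether the term $nb_m$ and the logarithms in \eqref{old} belong to the problem or to the proof. We will see that the first departure costs least squares an iterated logarithm, and that the second costs every estimator a power of $n$ at high confidence.

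\subsection{Contributions of this paper}

For $0<u<1$ put $\tau(u):=\min\{m:b_m\le u\}$, and define
\begin{equation}\label{N}
N(\eps,\delta):=\frac1\eps\sum_{0\le m<\tau(\eps\delta)}\Big(V\log\frac1\eps+\log\frac{b_m}{\eps\delta}\Big),
\qquad N_0(\eps):=\frac{V\tau(\eps)}\eps\log\frac1\eps .
\end{equation}
For well-specified samples, our results are the following.

\begin{enumerate}
\item \emph{The sample complexity for every profile} (Theorems \ref{upper} and \ref{lower}). Let $V\ge2$, $\eps\le1/4$ and $\delta\le1/8$. If $n\ge N(\eps,\delta)$, then $R(\ls)\le C\eps$ with probability at least $1-\delta$, where $C$ is universal. If $2\le n\le N(\eps,\delta)$, there is a family $\cF$ on which every estimator has, for some $b$-dependent sample, error at least $\eps/512$ with probability greater than $\delta$. For the mean error, $N_0(\eps)$ plays the same role.

\item \emph{What is sharp in \cite{BG21}} (Corollaries \ref{rates} and \ref{conf}). The first rate in \eqref{old} is minimax for $2\le V\le\sqrt n$. The second improves to $(V\log(n/V)/n)^{\gamma/(\gamma+1)}$, which is minimax for all $\gamma>0$ when $V\ge2$ and $n/V$ is large. At confidence $1-1/n$ and for fixed $V\ge2$, however, the exponent $(\gamma-1)/(\gamma+1)$ is optimal, and $nb_n\to0$ is necessary and sufficient for uniform consistency.

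\item \emph{Stationary samples} (Theorems \ref{loglog} and \ref{sep}). For polynomial profiles and large $n/V$, the worst-case mean error of least squares over stationary samples has exact order
\begin{equation}\label{rho}
\rho:=\Big(\frac{V\log(n/V)}{n\log\log(n/V)}\Big)^{\gamma/(\gamma+1)}.
\end{equation}
For fixed $V$ and $\gamma>1$, the optimal exponent at confidence $1-1/n$ is still $(\gamma-1)/(\gamma+1)$. If the classical coefficients obey the same profile, the exponent $\gamma/(\gamma+1)$ is attainable.
\end{enumerate}

All lower bounds are for the worst case: the family and the sample may depend on $n$ and on the other parameters. The rate \eqref{rho} concerns least squares, and we do not determine whether another estimator improves its logarithmic factor.

\subsection{Background literature}

The closest work after \cite{BG21} is \cite{Bar22}, from which we take the name of the coefficient \eqref{beta}. It gives bounds in probability that retain the term $nb_m$, and so require the lag $\tau(\delta/n)$ where \eqref{N} has $\tau(\eps\delta)$. A single future observation also appears in \cite{ACN}, but the bound assumed there holds almost surely, not on average, and this excludes the rare slow regimes that we use below.

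Under classical mixing, blocking for empirical processes was developed in \cite{Yu,DMR}; see \cite{DM} for slow rates and \cite{BN} for recent nonstationary results. Counting the mismatches of a coupling is standard in this literature. The exponent $\gamma/(\gamma+1)$ is familiar from it too, and we claim neither as new. Sharp tails for one additive functional of a slowly mixing Markov chain are studied in \cite{DGM}. Under additional moment comparisons on $\cF$, mixing can be moved to higher-order terms \cite{ZTPM}.

On the side of lower bounds, \cite{NWB} shows that the mixing time is an unavoidable factor in linear regression with Markovian data. Hanneke and Yang \cite{HY} point out, in a prediction model, the need for constructions of hard nonstationary mixing processes. For independent data, the necessity of a logarithm for some VC families with noisy labels is known \cite{MN}. We know of no earlier matching bounds for regression under \eqref{beta}.

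Several of our tools are borrowed. The stopping argument in Section \ref{lift} is modeled on Hoffmann-J{\o}rgensen's inequality \cite{HJ}, and averaging exponential moments over independent subsamples is due to Hoeffding \cite{Hoe}. Lemma \ref{indep} is a version of offset symmetrization \cite{LRS}. The adaptive paths in our examples are inspired by Littlestone's trees \cite{Lit} and by smoothed online learning \cite{HRS,BRS}. Theorem \ref{sep} uses the rare points of \cite{EHKV} and a standard median-of-blocks argument \cite{LO,LM}. The new ingredients are the use of a different coupling at each dyadic lag, the noise processes of Section \ref{hard}, and the arguments behind \eqref{rho}.

\paragraph{Organization of the paper.} Section \ref{lift} proves an abstract lifting of deviation inequalities. Section \ref{reg} applies it to regression and constructs the matching examples. Section \ref{stat} treats stationary samples.

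\section{Lifting deviation inequalities through several lags}\label{lift}

A single lag must be long enough for the rarest event that we wish to control, and is then wasteful for the more likely ones. We therefore lower the failure probability in stages, doubling the lag at each stage.

\subsection{Notation and conventions}

\begin{itemize}
\item We write $k:n=\{k,\dots,n\}$ and $z_J=(z_k)_{k\in J}$. The law of $Z_k$ is $P_k$, and $Pg=\int g\,dP$.
\item $\beta(U,U')$ is the expected total variation distance, normalized to $[0,1]$, between the conditional law of $U'$ given $U$ and the law of $U'$. It does not decrease when $U$ is enlarged.
\item The constants $c,C$ and those in $\lesssim,\asymp$ are universal. When a parametric profile is fixed, they may depend on its parameters.
\item We put
\[
\Sigma(u):=\sum_{m\ge0}\log_+\frac{b_m}u=\int_u^1\tau(v)\frac{dv}v,
\]
so that $\eps N(\eps,\delta)=V\tau(\eps\delta)\log(1/\eps)+\Sigma(\eps\delta)$.
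\item If $m\le\tau(u)$ and $\beta_Z(k)\le u\1_{\{k<m\}}$ for all $k\ge1$, the sample is $b$-dependent.
\item An \emph{estimator} is any measurable, possibly randomized rule that returns a function. It may know $\cF,b,\eps,\delta$, and its output need not lie in $\cF$.
\item We use the reverse Markov inequality $\P(F\ge t)\ge(\E F-t)/(1-t)$ for $0\le F\le1$ and $0<t<1$.
\end{itemize}

\subsection{An adapted form of Berbee's lemma}

In the rest of this section $Z_{1:n}$ is $b$-dependent. Let $U_{1:n}$ be independent uniform variables, independent of the sample. Put $\cG_l:=\sigma(Z_{1:l},U_{1:l})$, which is trivial for $l\le0$.

\begin{lemma}[Adapted coupling]\label{couple}
For each $m\ge1$ and each $l$ there is a $\cG_l$-measurable variable $Z^{(m)}_l$ with law $P_l$, independent of $\cG_{l-m}$, such that $\P(Z_l^{(m)}\ne Z_l)\le\beta_Z(m)$. If the elements of $J$ are at least $m$ apart, then $Z_J^{(m)}$ has independent entries and is independent of $\cG_{\min J-m}$.
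\end{lemma}

\begin{proof}
Berbee's lemma \cite[Lemma 5.1]{Rio} provides a measurable function of $(Z_{1:l-m},Z_l,U_l)$ that has law $P_l$, is independent of $Z_{1:l-m}$, and differs from $Z_l$ with probability $\beta(Z_{1:l-m},Z_l)$. It is independent of $\cG_{l-m}$ because $U_{1:l-m}$ is independent of $(Z_{1:n},U_l)$. The last claim follows by successive conditioning, starting from the largest index.
\end{proof}

\subsection{A stopping inequality for one lag}

\begin{dfn}[Deviation functionals]\label{func}
Let $\sigma>0$ and let $H\ge0$ be nondecreasing. A family of measurable functions $W_J(z_J)\ge0$, $J\subset1:n$, is a $(\sigma,H)$-deviation functional if:
\begin{enumerate}
\item $W_\emptyset=0$, $W_{\{k\}}\le2$, and changing one coordinate changes $W_J$ by at most $2$;
\item $W_{J\cup J'}\le W_J+W_{J'}$ for disjoint $J,J'$, and $W_{1:k}$ is nondecreasing in $k$;
\item $\E\exp(W_J(Z_J^*)/\sigma)\le e^{H(|J|)}$ whenever $Z^*_J$ has independent entries with laws $P_k$.
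\end{enumerate}
\end{dfn}

Splitting $1:n$ into residue classes modulo $m$ and using Lemma \ref{couple} gives
\begin{equation}\label{mean}
\E W_{1:n}(Z^{(m)})\le\sigma mH(\lceil n/m\rceil),\qquad
\E W_{1:n}(Z)\le\sigma mH(\lceil n/m\rceil)+2nb_m .
\end{equation}
Write $T(x):=\P(W_{1:n}(Z)>x)$.

\begin{lemma}[One step]\label{step}
For $x\ge0$, $h,y>0$ and $m\ge1$,
\[
T\Big(x+m\big(2+\sigma H(\lceil n/m\rceil)+\sigma h\big)+y\Big)\le e^{-h}T(x)+\frac{2nb_m}y .
\]
\end{lemma}

\begin{proof}
Let $E_k\in\cG_k$ be the event that $k$ is the first index with $W_{1:k}(Z)>x$. Then $\sum_k\P(E_k)=T(x)$. Let $D$ count the indices $l$ with $Z_l\ne Z_l^{(m)}$, and let $J_1,\dots,J_m$ be the residue classes of $(k+m):n$ modulo $m$. On $E_k$, the indices before $k$ contribute at most $x$, and the next $m$ indices at most $2m$. Hence on $E_k$
\[
W_{1:n}(Z)\le x+2m+\sum_{i=1}^mW_{J_i}(Z^{(m)})+2D .
\]
Each $Z^{(m)}_{J_i}$ has independent entries and is independent of $E_k$. By convexity,
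\[
\E\Big[\1_{E_k}\exp\Big(\frac1{\sigma m}\sum_iW_{J_i}(Z^{(m)})\Big)\Big]\le\P(E_k)\,e^{H(\lceil n/m\rceil)}.
\]
Apply Markov's inequality, sum over $k$, and add $\P(2D>y)\le2nb_m/y$.
\end{proof}

\subsection{Abstract lifting through dyadic lags}

\begin{thm}[Lifting]\label{multi}
Let $W$ be a $(\sigma,H)$-deviation functional, let $\eps,\delta\in(0,1)$, and let $r$ be the integer with $\tau(\eps\delta)\le2^r<2\tau(\eps\delta)$. With probability at least $1-\delta$,
\[
W_{1:n}(Z)\le8n\eps+4\sigma\Sigma(\eps\delta)+\sum_{j=0}^r2^j\big(2+2\sigma+\sigma H(\lceil n/2^j\rceil)\big).
\]
\end{thm}

\begin{proof}
Put $u=\eps\delta$. For $-1\le j\le r$ let $a_j=\max\{b_{\lfloor2^j\rfloor},u\}$ and $p_j=2^{r-j}a_j/\eps$. Then $p_{-1}\ge1$ and $p_r=\delta$. Starting from $x_{-1}=0$, apply Lemma \ref{step} for $j=0,\dots,r$ with
\[
x=x_{j-1},\qquad m=2^j,\qquad h=h_j:=\log(4a_{j-1}/a_j),\qquad y=y_j:=4n\eps2^{j-r},
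\]
and call the new threshold $x_j$. If $T(x_{j-1})\le p_{j-1}$, both terms on the right of the lemma are at most $p_j/2$. By induction, $T(x_r)\le\delta$.

It remains to bound $x_r$. We have $\sum_jy_j\le8n\eps$ and $h_j\le2+\log_+(b_{\lfloor2^{j-1}\rfloor}/u)$. For $j\ge2$, monotonicity gives
\[
2^j\log_+(b_{2^{j-1}}/u)\le4\sum_{2^{j-2}<m\le2^{j-1}}\log_+(b_m/u).
\]
The terms $j=0,1$ correspond to $m=0,1$. Hence $\sum_j2^jh_j\le2\sum_j2^j+4\Sigma(u)$.
\end{proof}

\section{The sample complexity of nonparametric regression}\label{reg}

\subsection{Least-squares setting}

By Haussler's packing bound \cite{Hau}, for every probability $Q$ and every $0<t\le1$,
\begin{equation}\label{cover}
\cF\text{ contains a $t$-net in $L^1(Q)$ with at most $(C/t)^V$ elements.}
\end{equation}
Put $g_{f,k}(x,y):=\frac14\big[(y-f(x))^2-(y-\Phi_k(x))^2\big]$. Then $|g_{f,k}|\le1$ and $|g_{f,k}-g_{f',k}|\le|f-f'|$. Moreover $P_kg_{f,k}^2\le4P_kg_{f,k}$ and $\sum_kP_kg_{f,k}=nR(f)/4$.

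For a Borel set $B\subset S\times[-1,1]$, define
\[
W_J^B(z):=\sup_{f,I}\bigg\{\Big|\sum_{k\in I\cap J}\big((g_{f,k}\1_B)(z_k)-P_k(g_{f,k}\1_B)\big)\Big|-\frac1{32}\sum_{k\in I\cap J}P_k(g_{f,k}^2\1_B)\bigg\},
\]
where $f\in\cF$ and $I$ ranges over all intervals, including the empty one. We omit $B$ when it is the whole space; other sets are needed only in Section \ref{stat}. Properties 1 and 2 of Definition \ref{func} are immediate. Since
\begin{equation}\label{basic}
\Big|\sum_{k=1}^ng_{f,k}(Z_k)-\frac n4R(f)\Big|\le\frac n{32}R(f)+W_{1:n}(Z)\qquad(f\in\cF),
\end{equation}
the least-squares estimator satisfies
\begin{equation}\label{oracle}
R(\ls)\le2\inf_{\cF}R+10\,W_{1:n}(Z)/n .
\end{equation}

\begin{lemma}[The independent case]\label{indep}
If $Z_J^*$ has independent entries with laws $P_k$, and $\mu=\sum_{k\in J}P_k(B)$, then
\[
\log\E\exp\big(W_J^B(Z^*)/128\big)\le CV\log(e+\mu/V).
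\]
\end{lemma}

\begin{proof}
Let $u$ range over the sequences $(\pm\1_I(k)g_{f,k}\1_B)_{k\in J}$, with a common sign, and put $h_k=u_k+u_k^2/64$. Then
\[
u_k-P_ku_k-\tfrac1{32}P_ku_k^2=h_k-P_kh_k-\tfrac1{64}(u_k^2+P_ku_k^2).
\]
Replace $P_k$ by evaluation at an independent copy of $Z_k^*$, using Jensen's inequality. Insert independent fair signs $s_k$, and separate the two copies by the Cauchy--Schwarz inequality. This gives
\[
\E e^{W_J^B/128}\le\E\exp\Big(\frac1{64}\sup_u\sum_{k\in J}\big(s_kh_k-\tfrac1{64}u_k^2\big)(Z_k^*)\Big).
\]
Condition on $Z_J^*$, and let $\nu$ be the number of its entries in $B$. For a fixed $u$, the exponential has conditional mean at most $1$, because $h_k^2\le2u_k^2$. Each summand is $2$-Lipschitz in $u_k$. By \eqref{cover}, the vectors $(u_k(Z_k^*))_k$ have a net of $\ell^1$-radius $V$ and size at most $2(\nu+1)^2(C(1+\nu/V))^V$. Since $1+\nu\le(1+\nu/V)^V$, the conditional mean with the supremum is at most $\exp(C_1V\log(e+\nu/V))$ for a universal $C_1$.

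Finally, $\log(e+\nu/V)\le\log(e+\mu/V)+\nu/(eV+\mu)$. For $t=C_1V/(eV+\mu)\le C_1$ we have $\E e^{t\nu}\le\exp(\mu(e^t-1))\le e^{CV}$.
\end{proof}

Thus $W$ is a $(128,H)$-deviation functional with $H(s)=CV\log(e+s/V)$. For $0<\eta\le1/4$ and $t\ge0$ we have $\log(4+t)\le\log(1/\eta)+\eta t$, so
\begin{equation}\label{H}
mH(\lceil n/m\rceil)\lesssim mV\log(1/\eta)+n\eta .
\end{equation}

\subsection{The upper bound}

\begin{thm}[Error of least squares]\label{upper}
Let the sample be $b$-dependent, $0<\eps\le1/4$ and $0<\delta<1$.
\begin{enumerate}
\item If $n\ge N(\eps,\delta)$, then $R(\ls)\le2\inf_\cF R+C\eps$ with probability at least $1-\delta$.
\item If $n\ge N_0(\eps)$, then $\E W_{1:n}(Z)\le Cn\eps$ and $\E R(\ls)\le2\inf_\cF R+C\eps$.
\end{enumerate}
\end{thm}

\begin{proof}
In Theorem \ref{multi}, bound the $j$th term by \eqref{H} with $\eta=\eps2^{j-r}$. With probability at least $1-\delta$,
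\[
W_{1:n}(Z)\lesssim n\eps+\Sigma(\eps\delta)+\sum_{j=0}^r2^jV\Big(\log\frac1\eps+r-j\Big)\lesssim n\eps+\eps N(\eps,\delta).
\]
For the mean, use \eqref{mean} and \eqref{H} with $m=\tau(\eps)$ and $\eta=\eps$. Conclude in both cases by \eqref{oracle}.
\end{proof}

\begin{remark}[Truncation]
The estimator in \cite{BG21} is the truncation of a minimizer over a possibly unbounded family. Truncating at $\pm1$ increases neither the VC dimension nor the empirical loss. Our upper bounds for $\ls$ therefore hold for that estimator too, with the infimum taken over the members of the family that are bounded by $1$.
\end{remark}

\subsection{Noise that imitates a regression function}\label{hard}

In this subsection $X_k=k$ and $Y_k=\pm1$. The families take values in $\{-1,0,1\}$. For such a family, membership of a point in the subgraph of $f$ is either constant, or is a condition $f(x)=s$ with $s=\pm1$, or is the negation of one. The VC dimension is thus the largest number of these conditions that can jointly take all truth values.

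\begin{lemma}[Frozen intervals]\label{frozen}
Let $I$ be an interval and $F_I$ an event. Suppose that, given $\1_{F_I}$ and the responses before $I$, the vector $Y_I$ is one fair sign repeated on $F_I$, and consists of independent fair signs off $F_I$. Then for $l\in I$ and $k\ge1$,
\[
\E Y_l=0,\qquad\beta(Z_{1:l-k},Z_l)\le\P(F_I)\1_{\{k<|I|\}}.
\]
\end{lemma}

\begin{proof}
Given the responses before $I$, the sign $Y_l$ is fair. This proves the first claim and the case $k\ge|I|$. Given $\1_{F_I}$ and $Y_{1:l-1}$, it is still fair off $F_I$, which proves the other case.
\end{proof}

The first construction accounts for the term $V\log(1/\eps)$ in \eqref{N}. The regression function is a signed path in a layered de Bruijn graph, and the noise draws a second path that looks exactly like it. This graph serves two purposes. Two vertices are joined by at most one path, which bounds the VC dimension. A random path rarely visits a given vertex, which bounds \eqref{beta}.

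\begin{prop}[Decoy paths]\label{decoy}
Let $d,m,L$ be positive integers with $dmL2^L\le n$, and let $0<q\le1$. There is a finite family of VC dimension at most $2d$ with the following property. For every estimator $\hat f$, some well-specified sample with $\beta_Z(k)\le q2^{-L}\1_{\{k<m\}}$ satisfies
\[
\P\Big(R(\hat f)\ge\frac{dmL}{16n}\Big)\ge\frac q7 .
\]
\end{prop}

\begin{proof}
\emph{The family.} Divide the first $dmL2^L$ times into blocks of length $m$. Label them in lexicographic order by $(v,i,w)$, where $v\in1:d$, $i\in1:L$ and $w\in\{\pm1\}^L$. Let $\theta=(\theta^1,\dots,\theta^d)$ with $\theta^v\in\{\pm1\}^{2L}$. We say that $\theta$ \emph{visits} $(v,i,w)$ if $\theta^v_{i:i+L-1}=w$. Let $f_\theta$ equal $\theta^v_{i+L}$ on each visited block $(v,i,w)$, and $0$ elsewhere.

On the block $(v,i,w)$, the condition $f_\theta=s$ reads $\theta^v_{i:i+L}=(w,s)$. Among $2d+1$ such conditions, three have the same $v$, say with $i_1\le i_2\le i_3$. Since $i_3<i_1+L$, the outer two determine $\theta^v_{i_1:i_3+L}$. If all three can hold together, the outer two therefore imply the middle one. So the VC dimension is at most $2d$.

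\emph{The sample.} Fix $\theta$. Draw independently a Bernoulli variable $\chi$ with mean $q$, a uniformly distributed decoy $\zeta$ of the same shape as $\theta$, and $n$ fair background signs. On the blocks visited by $\theta$, put $Y_k=f_\theta(k)$. If $\chi=1$, put $Y_k=f_\zeta(k)$ on the other blocks visited by $\zeta$. Everywhere else use the background signs.

The responses on the blocks visited by $\theta$ are deterministic, and those after the last block are fair signs independent of the past. For any other block $I=(v,i,w)$, let $F_I=\{\chi=1,\ \zeta^v_{i:i+L-1}=w\}$, which has probability $q2^{-L}$. On $F_I$, the earlier responses do not involve $\zeta^v_{i+L}$. Off $F_I$, the block displays fresh background signs. By Lemma \ref{frozen}, the regression function is $f_\theta$ and $\beta_Z$ obeys the stated bound.

\emph{The error.} Now draw $\theta$ uniformly and condition on $\chi=1$. Fix $v$, and let $\|\cdot\|_v$ be the Euclidean norm over the blocks with first label $v$. With probability at least $1-L2^{-L}\ge1/2$, the words $\theta^v$ and $\zeta^v$ visit no common block. On this event, exchanging $\theta^v$ and $\zeta^v$ preserves the probability measure and leaves the data unchanged. Also $\|f_\theta-f_\zeta\|_v^2=2mL$ there, so $\hat f$ is at squared distance at least $mL/2$ from one of the two. Hence
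\[
\P\big(\|\hat f-f_\theta\|_v^2\ge mL/2\ \big|\ \chi=1\big)\ge1/4 .
\]
By the reverse Markov inequality, this event holds for at least $d/8$ values of $v$ with conditional probability at least $1/7$. The claim thus holds on average over $\theta$, and so for some $\theta$.
\end{proof}

The second construction accounts for $\Sigma(\eps\delta)$. The longer the noise has imitated a signal, the less likely that history is, and the longer the interval that it may freeze next.

\begin{prop}[Lengthening runs]\label{runs}
Let $r,K\ge1$ and $\ell_1,\dots,\ell_r\ge0$ be integers with $1\le\ell:=\sum_j\ell_j\le n/K$, and let $0<\delta<2^{-r-1}$. Suppose that $2^{1-j}/K\le b_k$ whenever $1\le k<\ell_j$. There is a finite family of VC dimension $1$ on which every estimator satisfies $\P(R(\hat f)\ge\ell/(4n))>\delta$ for some well-specified $b$-dependent sample.
\end{prop}

\begin{proof}
Take $K$ disjoint time windows of length $\ell$. The family consists of $0$ and their indicators. Under $\P_w$, $w\in1:K$, the responses equal $1$ in window $w$ and are independent fair signs elsewhere.

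To define $\P_0$, cut each window into consecutive runs of lengths $\ell_1,\dots,\ell_r$. Draw a uniform window and independent fair signs $\xi_1,\dots,\xi_r$. Run $j$ of this window is constantly $\xi_j$ if $\xi_1=\dots=\xi_{j-1}=1$. All other responses are independent fair signs. Run $j$ of a given window is frozen with probability $2^{1-j}/K$. By Lemma \ref{frozen}, this sample is $b$-dependent with regression function $0$. Considering the event that every $\xi_j$ equals $1$ gives
\[
\P_0\ge2^{-r}K^{-1}\sum_{w=1}^K\P_w .
\]
Let $E=\{\sum_k\hat f(k)^2\ge\ell/4\}$. Under $\P_w$, the event $R(\hat f)<\ell/(4n)$ implies $E$ by the triangle inequality. Under $\P_0$, $E$ is the event $R(\hat f)\ge\ell/(4n)$. If the claim failed, we would have $\delta\ge\P_0(E)\ge2^{-r}(1-\delta)>\delta$.
\end{proof}

\subsection{The lower bound}

\begin{thm}[No estimator does better]\label{lower}
Let $b$ be any profile, $V\ge2$, $0<\eps\le1/4$, $0<\delta\le1/8$ and $2\le n\le N(\eps,\delta)$. There is a finite family of VC dimension at most $V$ such that every estimator satisfies
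\[
\P\big(R(\hat f)\ge\eps/512\big)>\delta
\]
for some well-specified $b$-dependent sample. If $2\le n\le N_0(\eps)$, the same holds with the conclusion $\E R(\hat f)\ge\eps/4096$.
\end{thm}

\begin{proof}
The second claim follows from the first because $N_0(\eps)\le N(\eps,1/8)$. Put $u=\eps\delta$.

\emph{Case 1: $n\eps\le4V\tau(u)\log(1/\eps)$.} Take $q=8\delta$, $d=\lfloor V/2\rfloor$, and $L$ with $8/\eps\le2^L<16/\eps$. Then $q2^{-L}\le u$ and $n\eps\le12dL\tau(u)$. We apply Proposition \ref{decoy} with parameters for which $dmL/n\ge\eps/32$.
\begin{itemize}
\item If $n\ge dL2^L$, take $m=\min\{\tau(u),\lfloor n/(dL2^L)\rfloor\}$. The samples are $b$-dependent, and $dmL/n\ge\min\{\eps/12,2^{-L-1}\}\ge\eps/32$.
\item If $2d\le n<dL2^L$, take $m=1$, so that the samples are independent. Replace $L$ by the largest $L'$ with $dL'2^{L'}\le n$. Then $n<d(L'+1)2^{L'+1}\le dL'2^{L+1}$.
\item If $n<2d$, take $m=L=1$ and replace $d$ by $\lfloor n/2\rfloor\ge n/3$.
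\end{itemize}

\emph{Case 2: $n\eps>4V\tau(u)\log(1/\eps)$.} Choose $r\ge1$ with $2\delta<2^{-r}\le4\delta$, and put $\ell^*=\sum_{j=1}^r\tau(2^{r-j}u)$. Splitting the integral for $\Sigma(u)$ at $2^ru\in[\eps/4,\eps/2)$ gives
\[
\Sigma(u)\le\ell^*+\tau(u)\log(4/\eps)\le\ell^*+V\tau(u)\log(1/\eps).
\]
Hence $n\eps\le\ell^*+2V\tau(u)\log(1/\eps)$, and so $\ell^*\ge n\eps/2$.

Let $K=\lceil8/\eps\rceil\le9/\eps\le n$ and $\ell=\lfloor n/K\rfloor$. Then $n\eps/18\le\ell\le\ell^*$, so we can write $\ell=\sum_j\ell_j$ with $0\le\ell_j\le\tau(2^{r-j}u)$. Since $2^{1-j}/K\le2^{r-j}u$, Proposition \ref{runs} applies. It gives an error of at least $\eps/72$ with probability greater than $\delta$.
\end{proof}

\subsection{Rates for subexponential and polynomial profiles}

Here ``minimax'' refers to the worst family of dimension at most $V$, the best estimator for that family, and the worst well-specified $b$-dependent sample.

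\begin{cor}[Explicit rates]\label{rates}
Let $V\ge2$, $a,a',\gamma>0$, $\eps\le1/4$ and $\delta\le1/8$. The mean errors below are for sufficiently large $n/V$.
\begin{enumerate}
\item If $b_m=\min\{1,ae^{-a'm^\gamma}\}$ for $m\ge1$, then
\[
N(\eps,\delta)\asymp\frac1\eps\Big(V\log\frac1\eps+\log\frac1\delta\Big)\Big(\log\frac1{\eps\delta}\Big)^{1/\gamma},
\]
and the minimax mean error has order $V(\log(n/V))^{1+1/\gamma}/n$.
\item If $b_m=\min\{1,am^{-\gamma}\}$ for $m\ge1$, then
\[
N(\eps,\delta)\asymp\frac{V\log(1/\eps)}{\eps^{1+1/\gamma}\,\delta^{1/\gamma}},
\]
and the minimax mean error has order $(V\log(n/V)/n)^{\gamma/(\gamma+1)}$.
\end{enumerate}
\end{cor}

\begin{proof}
Let $u\le1/4$. In the first case $\tau(u)\asymp\log^{1/\gamma}(1/u)$ and $\Sigma(u)\asymp\log^{1+1/\gamma}(1/u)$. In the second, $\tau(u)\asymp\Sigma(u)\asymp u^{-1/\gamma}$. For the mean errors, solve $N_0(\eps)\asymp n$ and use Theorems \ref{upper} and \ref{lower}.
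\end{proof}

\begin{cor}[Confidence $1-1/n$]\label{conf}
Fix $V\ge2$. The minimax error at confidence $1-1/n$ tends to zero if and only if $nb_n\to0$. For the polynomial profile with $\gamma>1$, it has order
\[
n^{-(\gamma-1)/(\gamma+1)}(V\log n)^{\gamma/(\gamma+1)}\qquad(n\to\infty).
\]
\end{cor}

\begin{proof}
If $nb_n\to0$, then $\tau(u)$ and $\Sigma(u)$ are $o(1/u)$ as $u\to0$. Thus $N(\eps,1/n)=o(n)$ for each fixed $\eps$, and Theorem \ref{upper} applies. Conversely, if the error tends to zero, Theorem \ref{lower} forces $n>N(\eps,1/n)\ge\tau(\eps/n)$ for each fixed $\eps$ and all large $n$. This gives $nb_n\le\eps$. The rate follows by solving $N(\eps,1/n)\asymp n$.
\end{proof}

\begin{remark}[Geometric profiles]
For geometric $b$, fixed $V\ge2$ and a fixed small error level, the best possible failure probability is $\exp(-\Theta(\sqrt n))$. Under classical geometric mixing, by contrast, bounded averages have tails that are exponential in $n$ up to logarithmic factors \cite{MPR}.
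\end{remark}

\section{Stationary samples}\label{stat}

The examples of Section \ref{hard} have marginals that change with time. We now measure how much of the lower bound depends on this.

\subsection{A stationary sampler with bursts}\label{sampler}

Fix a law $P$ and a block length $m$, and put $t=\lceil2n/m\rceil$. A \emph{cycle} consists of $t$ blocks. Before each block, an \emph{active set} $A$ with $P(A)\le1/2$ is chosen as a function of the history of the cycle, which may include an initial random variable. With probability $P(A)$ the block is a \emph{burst}: one draw from $P(\cdot|A)$, repeated $m$ times. Otherwise it consists of $m$ independent draws from $P(\cdot|A^c)$.

Concatenate independent cycles along $\mathbb Z$, and shift by an independent uniform element of $1:mt$. The resulting sequence is strictly stationary. With probability at least $1/2$, the shift places $1:n$ inside a single cycle.

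\begin{lemma}[Coefficients of the sampler]\label{burst}
The marginal law is $P$. If $\E P(A)\le u/2$ for each block, then $\beta_Z(k)\le u\1_{\{k<m\}}$.
\end{lemma}

\begin{proof}
Given the shift and the history before the block containing $l$, the law of $Z_l$ is $P(A)P(\cdot|A)+P(A^c)P(\cdot|A^c)=P$. This gives the marginal and the case $k\ge m$. Condition further on the type of this block and on its earlier observations. A burst has probability $P(A)$. Otherwise $Z_l$ has law $P(\cdot|A^c)$, which is at distance $P(A)$ from $P$.
\end{proof}

\subsection{The exact weak rate of least squares}

We first record an estimate for independent samples, proved by the usual comparison with a larger ghost sample.

\begin{lemma}[Functions with small mean]\label{small}
Let $X_1,\dots,X_s$ be i.i.d.\ with law $Q$, let $0<\eps\le1/4$, and suppose that $s\le V\eps^{-2}$. Put $\cU=\{|f-f'|:f,f'\in\cF,\ Q|f-f'|<\eps^2\}$. Then
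\[
\E\sup_{u\in\cU}\sum_{i=1}^su(X_i)\lesssim V+s\eps .
\]
\end{lemma}

\begin{proof}
Let $K=\lceil\eps^{-4}\rceil$. Obtain $X_i$ by choosing uniformly from row $i$ of an i.i.d.\ $s\times K$ array $(X_{ij})$. Put $\Gamma=\sup_uK^{-1}\sum_{i,j}u(X_{ij})$. By \eqref{cover}, the uniform entropy integral of $\cU$ is $O(\sqrt V)$. The maximal inequality \cite[Theorem 2.14.1]{VW} therefore gives
\[
\E\Gamma\le s\eps^2+C\sqrt{Vs/K}\le s\eps^2+CV\eps .
\]
Given the array, take a net in $\cU$ of $\ell^1$-radius $V$ on its $sK$ points. By \eqref{cover}, its size is at most $e^{CV\lambda}$, where $\lambda=\log(1/\eps)\ge1$. For each member $u$, the conditional mean of $\exp(\lambda\sum_iu(X_i))$ is at most $\exp((e^\lambda-1)\Gamma)$. So the conditional mean of the supremum is at most $V+CV+\Gamma/\eps$.
\end{proof}

\begin{thm}[An iterated logarithm]\label{loglog}
Let $b_m=\min\{1,am^{-\gamma}\}$ for $m\ge1$, with $a,\gamma>0$. Let $V\ge1$, let $n/V$ be sufficiently large in terms of $a,\gamma$, and let $\rho$ be as in \eqref{rho}.
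\begin{enumerate}
\item For every identically distributed $b$-dependent sample, $\E R(\ls)\le2\inf_\cF R+C\rho$.
\item There are a finite family of VC dimension at most $V$ and a strictly stationary, well-specified, $b$-dependent sample for which every least-squares estimator has $\E R(\ls)\ge c\rho$.
\end{enumerate}
\end{thm}

For the upper bound we compare the couplings at two lags and split the sample space in two. The region where the couplings are often likely to disagree has small measure, and hence small entropy. Elsewhere disagreements are rare, and their Poisson tails gain a factor $\log\log(n/V)$.

\begin{proof}[Proof of part 1]
Write $P$ for the marginal and $g_f$ for $g_{f,k}$. Put
\[
\eps=\rho,\quad\Lambda=\log\frac1\eps,\quad M=\tau(\eps),\quad m=\Big\lceil\frac M{\log\Lambda}\Big\rceil,\quad\ell=\Big\lceil\frac n{\sqrt\Lambda}\Big\rceil,\quad\kappa=\Lambda^{-1/8}.
\]
For large $n/V$ we have $m\le M\le\ell$ and
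\begin{equation}\label{scales}
\frac{MV\Lambda}{\log\Lambda}\asymp mV\Lambda\asymp n\eps,\qquad b_m\lesssim\eps(\log\Lambda)^\gamma .
\end{equation}
Call a random variable a \emph{remainder} if it does not depend on $f$ and its mean is at most $Cn\eps$. We will find a remainder $\Delta$ such that
\begin{equation}\label{goal}
\sum_k\big(Pg_f-g_f(Z_k)\big)\le\frac n8Pg_f^2+\Delta\qquad(f\in\cF).
\end{equation}
Since $Pg_f^2\le4Pg_f=R(f)$, this implies $nR(\ls)/8\le\sum_kg_f(Z_k)+\Delta$ for every $f\in\cF$. Taking expectations then proves the claim.

\emph{Step 1: two couplings.} Let $Z'=Z^{(m)}$ and $Z''=Z^{(M)}$. The sum $\sum_k(Pg_f-g_f(Z'_k))$ is at most $\frac n{32}Pg_f^2+W_{1:n}(Z')$, and $W_{1:n}(Z')$ is a remainder by \eqref{mean}, \eqref{H} and \eqref{scales}. The sum $\sum_k(g_f(Z_k'')-g_f(Z_k))$ is at most $2\sum_k\1_{\{Z_k''\ne Z_k\}}$, also a remainder. It remains to bound
\begin{equation}\label{diff}
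\sum_k\big(g_f(Z_k')-g_f(Z_k'')\big)
\end{equation}
by $\frac{3n}{32}Pg_f^2$ plus a remainder.

\emph{Step 2: splitting the space.} Let $D_k=\1_{\{Z'_k\ne Z''_k\}}$, so that $\E D_k\le2b_m$. Choose random functions $\pi_k',\pi_k''$ with values in $[0,1]$, jointly measurable for $\cG_{k-M}$ and the Borel sets, such that
\[
\pi'_k(Z'_k)=\E[D_k\,|\,\cG_{k-M},Z'_k],\qquad\pi''_k(Z''_k)=\E[D_k\,|\,\cG_{k-M},Z''_k].
\]
Put $\pi_k=\pi_k'+\pi_k''$. Each of $Z_k'$ and $Z_k''$ has law $P$ and is independent of $\cG_{k-M}$, so $\E P\pi_k\le4b_m$.

Divide $1:n$ into at most $\sqrt\Lambda+1$ intervals $I$ of length at most $\ell$. For $k\in I$ set
\[
B_k=B_I:=\Big\{z:\sum_{l<\min I}\pi_l(z)>\ell\Big\}.
\]
This random set is determined by $\cG_{\min I-M}$, and
\begin{equation}\label{B}
\E P(B_I)\le\frac{4nb_m}\ell,\qquad\sum_k\pi_k(z)\1_{\{z\notin B_k\}}\le3\ell\quad\text{for all }z .
\end{equation}
The first bound is Markov's inequality. For the second, take the last $I$ with $z\notin B_I$. The times before $I$ contribute at most $\ell$, and those in $I$ at most $2\ell$. In \eqref{diff}, write $g_f=g_f\1_{B_k}+g_f\1_{B_k^c}$.

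\emph{Step 3: inside $B_k$.} This part of \eqref{diff} is at most
\[
\frac{2n}{32}Pg_f^2+\sum_I\big(W_I^{B_I}(Z')+W_I^{B_I}(Z'')\big).
\]
Split each $I$ into residue classes modulo $M$. Along one class, each of $Z'$ and $Z''$ has independent entries and is independent of $B_I$. Lemma \ref{indep}, Jensen's inequality, \eqref{B} and \eqref{scales} bound the mean of each $W_I^{B_I}$ by
\[
CMV\log\Big(e+\frac{8nb_m}{MV}\Big)\lesssim MV\log\Lambda .
\]
The sum over $I$ has mean $\lesssim MV\sqrt\Lambda\log\Lambda$, so it is a remainder.

\emph{Step 4: outside $B_k$.} Only the times with $D_k=1$ contribute. We have $|g_f|\le\kappa+h_f$, where $h_f=(|g_f|-\kappa)_+\le g_f^2/\kappa$. The term $2\kappa\sum_kD_k$ is a remainder by \eqref{scales}. Put $\xi_k(f)=D_k(h_f\1_{B_k^c})(Z'_k)\in[0,1]$. It suffices to bound $\sum_k\xi_k(f)$ by $\frac n{64}Pg_f^2$ plus a remainder, as the argument for $Z''$ is identical.

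Let $c_k(f)=\E[\xi_k(f)|\cG_{k-M}]=P(\pi_k'h_f\1_{B_k^c})$. By \eqref{B}, $\sum_kc_k(f)\le3\ell Ph_f$. With $\lambda=\log(1/\kappa)=\frac18\log\Lambda$,
\[
\E\big[e^{\lambda\xi_k(f)}\,\big|\,\cG_{k-M}\big]\le e^{(e^\lambda-1)c_k(f)}\le e^{\lambda c_k(f)/\kappa}.
\]
Hence $\exp(\lambda\sum_{k\in J}(\xi_k(f)-c_k(f)/\kappa))$ has mean at most $1$ for every residue class $J$ modulo $M$. Let $\cF_0\subset\cF$ be an $\eps^2/2$-net in $L^1(P)$ with $\log|\cF_0|\lesssim V\Lambda$. Summing over the classes,
\[
\E\max_{f_0\in\cF_0}\sum_k\Big(\xi_k(f_0)-\frac{c_k(f_0)}\kappa\Big)\le\frac{M\log|\cF_0|}\lambda\lesssim n\eps .
\]

For general $f$, let $f_0\in\cF_0$ be closest to it. Then $|h_f-h_{f_0}|\le|f-f_0|$. Since $\lceil n/M\rceil\le V\eps^{-2}$ for large $n/V$, Lemma \ref{small} applies to each residue class. It shows that $\sum_k|\xi_k(f)-\xi_k(f_0)|$ is bounded, uniformly in $f$, by a variable with mean $\lesssim MV+n\eps$, hence by a remainder. Finally, for large $n/V$,
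\[
\frac1\kappa\sum_kc_k(f_0)\le\frac{3\ell}\kappa\Big(\frac{Pg_f^2}\kappa+\eps^2\Big)\le\frac n{64}Pg_f^2+n\eps .
\]
This proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of part 2]
Let $p=c_0\rho$ for a small constant $c_0$, and put
\[
m=\tau(2p),\qquad t=\lceil2n/m\rceil,\qquad L=\lceil2tp/V\rceil,\qquad K=24L .
\]
For large $n/V$ we have $m\le n$, $tp\ge1$ and
\[
L\asymp c_0^{1+1/\gamma}\,\frac{\log(n/V)}{\log\log(n/V)} .
\]
As $\log(1/p)\asymp\log(n/V)$, we can fix $c_0$ so that $(2K)^Lp\le1$.

\emph{The marginal and the family.} Consider words whose letters are pairs $(j,y)$ with $j\in1:K$ and $y=\pm1$. The inputs are the triples $(v,w,j)$, where $v\in1:V$, $w$ is a word of length less than $L$, and $j\in1:K$. Each has mass $p/(VK)$. The total is at most $(2K)^Lp$, and an extra point carries the remaining mass. Under $P$ the response is an independent fair sign, so the regression function is $0$.

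For words $\theta^1,\dots,\theta^V$ of length $L$, let $f_\theta(v,w,j)=y$ if $w$ followed by $(j,y)$ is a prefix of $\theta^v$. Let $f_\theta=0$ at all other points. The family consists of $0$ and all the $f_\theta$. Two prefix conditions with the same $v$ are nested or incompatible, so the VC dimension is at most $V$. Every $f_\theta$ has error $Lp/K=p/24$.

\emph{The sample.} Use the sampler of Section \ref{sampler}. It stores words $w^1,\dots,w^V$, which are empty at the start of a cycle. The active set consists of the observations with input $(v,w^v,j)$, where $w^v$ has length less than $L$. A burst with input $(v,w^v,j)$ and response $y$ appends $(j,y)$ to $w^v$. Since $P(A)\le p$, the sample is $b$-dependent by Lemma \ref{burst}.

\emph{The error.} Condition on a shift that places $1:n$ in one cycle. Complete the final words of this cycle in a fixed way to obtain $\theta$. Let $\nu_1$ count the times in $1:n$ that belong to bursts. Let $\nu_2$ count the other times in $1:n$ with $f_\theta(X_k)\ne0$. Since $f_\theta$ fits every burst of the cycle exactly,
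\[
G:=\sum_kY_k^2-\sum_k(Y_k-f_\theta(X_k))^2\ge\nu_1-3\nu_2 .
\]
The final length of each stored word has mean at most $tp/V\le L/2$. So the word stays shorter than $L$ with probability at least $1/2$, and $\E\nu_1\ge np/2$. Given all the bursts, which determine $\theta$, each other observation has density at most $2$ with respect to $P$. Hence $\E\nu_2\le np/12$.

The number of bursts is dominated by a binomial variable with parameters $(t,p)$. Thus $\E\nu_1^2\le2(mtp)^2\le18(np)^2$. By the Cauchy--Schwarz inequality,
\[
np/4\le\E[\nu_1\1_{\{G>0\}}]\le\sqrt{18}\,np\,\P(G>0)^{1/2}.
\]
So $G>0$ with conditional probability at least $1/288$. On this event $\ls\ne0$, and $R(\ls)=p/24$.
\end{proof}

\subsection{Comparison with classical $\beta$-mixing}

Finally we show that the dependence on $\eps\delta$ in \eqref{N} comes from the coefficient \eqref{beta}, and not from nonstationarity. Part 2 below is a standard confidence amplification, included for the comparison.

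\begin{thm}[Separation of the two coefficients]\label{sep}
Let $b$ be any profile, $V\ge1$, $0<\eps\le1/4$ and $0<\delta\le1/16$.
\begin{enumerate}
\item If $n\le V\tau(\eps\delta)/\eps$, there is a family of VC dimension $V$ on which every estimator satisfies $\P(R(\hat f)\ge\eps/128)>\delta$ for some strictly stationary, well-specified, $b$-dependent sample.
\item If $n\ge C\log(1/\delta)\,(N_0(\eps)+\tau(\delta/8))$, then for every $\cF$ there is an estimator with $\P(R(\hat f)>C\eps)\le\delta$ for all identically distributed, well-specified samples whose classical coefficients are bounded by $b$.
\end{enumerate}
\end{thm}

\begin{proof}
1. Put $p=\eps/32$, $q=16\delta$ and $m=\tau(\eps\delta)$. Give mass $p/V$ to each input $v\in1:V$, and the rest to $0$. Let $Y=\theta_X$, where $\theta_0=0$ and $\theta_{1:V}\in\{\pm1\}^V$. The family consists of these functions $\theta$.

In the sampler, a cycle has active set $\{X\ne0\}$ throughout with probability $q$, and empty active set otherwise. Since $2qp=\eps\delta$, the sample is $b$-dependent. With probability at least $q/2=8\delta$, the times $1:n$ lie in one cycle of the first kind. Given this, each $v$ is observed with probability at most $(2n/m+1)p/V\le1/4$.

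Draw $\theta$ uniformly. Then $|\hat f(v)-\theta_v|\ge1$ with conditional probability at least $3/8$. By the reverse Markov inequality, this holds for at least $V/4$ inputs with conditional probability at least $1/6$. So $R(\hat f)\ge p/4$ with probability at least $8\delta/6>\delta$.

2. Take $K=\lceil32\log(2/\delta)\rceil$ intervals of length $\ell=\lceil N_0(\eps)\rceil$, separated by gaps of length $\tau(\delta/8)$. By Theorem \ref{upper}, there is $w\asymp\ell\eps$ such that each interval $I$ is \emph{bad}, meaning $W_I(Z)>w$, with probability at most $1/8$.

Apply Lemma \ref{couple} with lag $1$ to the indicators of the bad intervals. It couples them with independent indicators, each mismatch having probability at most $\delta/8$. By Hoeffding's inequality, the independent indicators sum to $K/4$ or more with probability at most $e^{-K/32}\le\delta/2$. By Markov's inequality, there are $K/4$ or more mismatches with probability at most $\delta/2$. So more than half of the intervals are good with probability at least $1-\delta$.

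Say that $f$ \emph{passes} on $I$ if $\sum_{k\in I}(Y_k-f(X_k))^2$ is within $5w$ of its infimum over $\cF$. Return the first member of a countable pointwise dense subfamily that passes on more than half of the intervals, or $0$ if there is none. On a good interval, \eqref{basic} gives $\sum_{k\in I}g_f(Z_k)\ge\ell R(f)/5-w$. The loss of the regression function is therefore within $4w$ of the infimum on every good interval. When these form a majority, the search succeeds, and its output passes on some good interval. Hence $R(\hat f)\le12w/\ell$.
\end{proof}

\begin{remark}[A polynomial gap]
Take $b_m=m^{-\gamma}$ with $\gamma>1$, fixed $V$, $\delta=1/n$ and large $n$. For stationary samples, part 1 forces an error of order at least $n^{-(\gamma-1)/(\gamma+1)}$ under \eqref{beta}, and Theorem \ref{upper} matches this exponent. Under the classical coefficient, part 2 gives an error $O((\log^2n/n)^{\gamma/(\gamma+1)})$.
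\end{remark}

\begin{thebibliography}{99}\small
\bibitem{ACN} B. Ab\'el\`es, E. Clerico and G. Neu. Generalization bounds for mixing processes via delayed online-to-PAC conversions. arXiv:2406.12600.
\bibitem{Bar22} D. Barrera. Confidence intervals for nonparametric regression. arXiv:2203.10643.
\bibitem{BG21} D. Barrera and E. Gobet. Generalization bounds for nonparametric regression with $\beta$-mixing samples. arXiv:2108.00997.
\bibitem{BRS} A. Block, A. Rakhlin and A. Shetty. On the performance of empirical risk minimization with smoothed data. arXiv:2402.14987.
\bibitem{BN} T. Brock and T. Nagler. Fast rates for nonstationary weighted risk minimization. arXiv:2602.05742.
\bibitem{DM} N. Deb and D. Mukherjee. Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. arXiv:2401.08978.
\bibitem{DGM} J. Dedecker, S. Gou\"ezel and F. Merlev\`ede. Large and moderate deviations for bounded functions of slowly mixing Markov chains. \emph{Stoch. Dyn.} 18, 2018.
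\bibitem{DMR} P. Doukhan, P. Massart and E. Rio. Invariance principles for absolutely regular empirical processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 31, 1995.
\bibitem{EHKV} A. Ehrenfeucht, D. Haussler, M. Kearns and L. Valiant. A general lower bound on the number of examples needed for learning. \emph{Inform. and Comput.} 82, 1989.
\bibitem{HRS} N. Haghtalab, T. Roughgarden and A. Shetty. Smoothed analysis with adaptive adversaries. \emph{FOCS}, 2021.
\bibitem{HY} S. Hanneke and L. Yang. Statistical learning under nonstationary mixing processes. arXiv:1512.08064.
\bibitem{Hau} D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A} 69, 1995.
\bibitem{Hoe} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.
\bibitem{HJ} J. Hoffmann-J{\o}rgensen. Sums of independent Banach space valued random variables. \emph{Studia Math.} 52, 1974.
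\bibitem{LO} M. Lerasle and R. I. Oliveira. Robust empirical mean estimators. arXiv:1112.3914.
\bibitem{LRS} T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. \emph{COLT}, 2015.
\bibitem{Lit} N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning} 2, 1988.
\bibitem{LM} G. Lugosi and S. Mendelson. Risk minimization by median-of-means tournaments. \emph{J. Eur. Math. Soc.} 22, 2020.
\bibitem{MN} P. Massart and \'E. N\'ed\'elec. Risk bounds for statistical learning. \emph{Ann. Statist.} 34, 2006.
\bibitem{MPR} F. Merlev\`ede, M. Peligrad and E. Rio. Bernstein inequality and moderate deviations under strong mixing conditions. In \emph{High Dimensional Probability V}, 2009.
\bibitem{NWB} D. Nagaraj, X. Wu, G. Bresler, P. Jain and P. Netrapalli. Least squares regression with Markovian data: fundamental limits and algorithms. \emph{NeurIPS}, 2020.
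\bibitem{Rio} E. Rio. \emph{Asymptotic Theory of Weakly Dependent Random Processes}. Springer, 2017.
\bibitem{VW} A. van der Vaart and J. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{Yu} B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. \emph{Ann. Probab.} 22, 1994.
\bibitem{ZTPM} I. Ziemann, S. Tu, G. J. Pappas and N. Matni. Sharp rates in dependent learning theory: avoiding sample size deflation for the square loss. arXiv:2402.05928.
\end{thebibliography}
\end{document}
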